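# Universal Adaptability under Misspecification: A Logarithmic Limit on Competing with Propensity Scoring

Claude

*Autonomous unpublished manuscript*

**Summary.** Kim, Kern, Goldwasser, Kreuter and Reingold (1) showed that one multi-calibrated predictor estimates every target mean as well as inverse propensity score weighting (IPSW), up to the misspecification error $\Delta$ of the propensity model. We ask how much of this term can be removed.

Suppose the model has at most $2^d$ scores, all odds ratios are at most $2$, and the predictor is learned from $n\le 2^{d/2}$ samples, with $n/d$ large. If $\Delta$ is measured in $L_2$, the best possible term, in the worst case over models, is $\Theta(\Delta/\log(n/d))$, up to an additive error polynomially small in $d/n$.

The lower bound holds against every normalized weighting rule that does not see outcomes. The upper bound uses a new rule that fits outside the model. This is necessary: for rules confined to the model, the worst-case term stays of order $\Delta$. We also prove upper and lower bounds for the $L_1$ misspecification used in (1), and a lower bound for high-dimensional logistic regression.

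## 1. Competing with Propensity Scoring: Definitions and Results

We begin with notation. Covariates lie in a finite set $\mathcal X$, outcomes are binary, and the regression function $f(x)=\mathbb E[Y\mid X=x]$ is shared by source and target. The source marginal $U_s$ has full support. We write $\langle a,b\rangle=\mathbb E_{U_s}[ab]$ and take all $L_r$ norms under $U_s$. The symbol $\log$ denotes the base-2 logarithm, and $\mathrm{clip}$ denotes truncation to $[0,1]$.

A *target* is identified with its odds ratio $w=U_t/U_s$, a nonnegative function of mean one. Its mean outcome is $\langle w,f\rangle$. A predictor $p:\mathcal X\to[0,1]$ estimates this by $\langle w,p\rangle$.

A class $\Sigma$ of propensity scores has odds ratios $\mathcal C(\Sigma)=\{(1-\sigma)/\sigma:\sigma\in\Sigma\}$. For $r=1,2$, the misspecification error of a target is
$$\Delta_r(w)=\inf_{c\in\mathcal C(\Sigma)}\|w-c\|_r .$$
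A predictor is *$\alpha$-multi-accurate* if $|\langle c,p-f\rangle|\le\alpha$ for all $c\in\mathcal C(\Sigma)$. The proof of Theorem 1.5 in the supplement of (1) shows that such a predictor is within $\Delta_1(w)+\alpha$ of the IPSW estimate that uses the closest $c$. The term $\Delta_1$ does not decrease with more data, and it is charged even when IPSW is accurate.

**Formalizing competition.** To see whether this term is needed, we let both the predictor and the propensity method vary.

**Definition 1.1** (Rules and learners). A *weighting rule* assigns to each target $w$ a function $W_w:\mathcal X\to\mathbb R$ with $\langle 1,W_w\rangle=1$. It may depend on $U_s$ and $\Sigma$, but not on $f$. Its estimate is $\langle W_w,f\rangle$. The rule is *exact* at $(f,w)$ if this estimate equals $\langle w,f\rangle$.

A *learner* is a randomized map from $n$ labeled source samples to a predictor $p$. Its *bias* at $(f,w)$ is $\mathbb E\langle w,p-f\rangle$.

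Weighting rules also describe finite-sample methods. If $\sum_i\omega_iY_i$ uses integrable weights that sum to one and are computed from covariates alone, its expectation has the form $\langle W_w,f\rangle$.

**Definition 1.2** (Matched pair). Fix a bound $B\ge2$ on the odds ratios. A learner and a rule are *$(E,\alpha)$-matched* if, for every $f$, the following hold with probability at least $1-\alpha$, simultaneously for all targets $w\le B$.

1. The predictor $p$ is $\alpha$-multi-accurate.
2. The weights satisfy $W_w\ge0$ and $\|W_w-w\|_2\le\Delta_2(w)+\alpha$.
3. The estimates satisfy $|\langle w,p\rangle-\langle W_w,f\rangle|\le E(w)+\alpha$.

Condition 1 retains the guarantee of (1). Condition 2 says that the weights fit essentially as well as the best score in $\Sigma$. By condition 3, the predictor's error exceeds the rule's by at most $E(w)+\alpha$. Both estimates can still be inaccurate on a badly misspecified target.

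**A. Main results.** The first theorem limits every learner against every rule. Throughout, $c_0$ and $C$ are positive universal constants.

**Theorem 1.3.** Let $d\ge128$, $\ell\ge1$ and $n$ be integers with $2d\le n\le2^{d/2}$, and let $\delta\in(0,1]$. There are a source $U_s$ and a class $\Sigma$, with $|\Sigma|\le2^d$, $1\in\mathcal C(\Sigma)$ and odds ratios in $[\frac12,\frac32]$, for which the following holds. For every rule and every learner, there is a pair $(f,w)$ at which
$$|\mathrm{bias}|\ \ge\ c_0\,\delta\cdot\min\Big\{1,\frac{\ell}{\log(n/d)}\Big\}$$
and either

- (i) the target is well specified, meaning $w\in\mathcal C(\Sigma)$; or
- (ii) the rule is exact, $\|w-1\|_1\le\delta$, and $\|w-1\|_\infty\le2^{\ell-1}\delta$.

If the rule always returns a member of $\mathcal C(\Sigma)$, the same holds with $\ell=1$ and $|\mathrm{bias}|\ge\delta/200$.

The second theorem improves on the misspecification term for every finite class with bounded odds ratios.

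**Theorem 1.4.** Let $|\Sigma|\le 2^d$ with $d\geq1$ and odds ratios in $[0,B]$. Let $\alpha\in(0,1]$, and let $J\ge1$ be an integer. For every source, there is an $(E,\alpha)$-matched pair in each of the following cases.

- (a) $n\ge d\,(B/\alpha)^{CJ}$ and $E=C\,\Delta_1\ln(1+B/\Delta_1)/J$.
- (b) $n\ge d\,4^J(B/\alpha)^{C}$ and $E=2\Delta_2/J$.

The learners do not need to know $U_s$. The theorem concerns samples only, and we make no claim about running time.

**Corollary 1.5.** There are universal constants $c_1,C_1,\nu>0$ with the following property. Let $B=2$, $d\ge128$, $C_1d\le n\le2^{d/2}$ and $\alpha=2(d/n)^\nu$. Every source and class as in Theorem 1.4 admit a matched pair with $E=C_1\Delta_2/\log(n/d)$. Some source and class admit none with $E=c_1\Delta_2/\log(n/d)$.

*Proof.* For the first claim, use Theorem 1.4(b) with $J=\lfloor\frac14\log(n/d)\rfloor$ and $\nu=1/(2C)$.

For the second, use Theorem 1.3 with $\delta=\ell=1$. Its targets have $w\le2$ and $\Delta_2\le1$. A matched pair would have absolute bias at most $2\alpha$ in case (i), and at most $c_1/\log(n/d)+2\alpha$ in case (ii). For $c_1=c_0/2$ and large $C_1$, this is a contradiction. ∎

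The rule has error zero in case (ii), so allowing the predictor a multiple of the rule's error would not help.

For $L_1$ misspecification, take $\ell=\lfloor\log(B/\delta)\rfloor$. Among targets with $w\le B$ and $\Delta_1\le\delta$, Theorem 1.3 then gives a lower bound of order
$$\delta\cdot\min\{1,\ \log(B/\delta)/\log(n/d)\}.$$
When $B$ and $1/\delta$ are polylogarithmic in $n/d$, Theorem 1.4(a) matches this up to a factor $O(\log\log(n/d))$. We leave that factor open. When $B\ge n/d$, the lower bound is $\Omega(\delta)$, so the term in (1) has the right order whichever rule is used.

**B. Relation to earlier work.** Universal adaptability rests on multi-calibration (2). It has been extended to treatment effects and to general boosting procedures (3, 4).

The closest results without a misspecification term are exact identities between weighting and regression. These hold for least squares (5, 6) and kernel ridge regression (7), and are developed further in (8). They rely on linear models. Theorem 1.3 shows that, in its range of $n$, no multi-accurate learner satisfies such an identity for general classes. Theorem 1.4 supplies an approximate identity. We know of no earlier bound for general classes in which the misspecification term decays with $n$.

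Several ideas in the proofs have known origins.

- The logarithmic gap between nearly linear and linear maps is familiar from the work of Kalton and Peck (9).
- Lemma 3.3 is an elementary form of the commutator estimates of real interpolation (10).
- Sequences of growing test classes appear in strong regularity lemmas (11) and supersimulators (12). Lemma 3.2 imitates the martingale $H^1$–BMO inequality (13).
- Multi-calibrated and least-squares fits of importance weights come from (14) and (15).
- Our bound for networks of unlimited depth is in the spirit of (16).

The concentration, symmetrization and contraction inequalities we use are standard (17).

## 2. Limits of Target-Independent Inference: Formal Analysis

The proof has two steps. First, we show that competing with any rule forces the learner's mean prediction to be nearly affine in $f$. Second, we show that a nearly affine learner recovers almost the same fraction of a signal when the signal's complexity doubles. The learner recovers simple signals almost fully and random signals hardly at all. Only $O(\log(n/d))$ doublings separate the two.

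**The construction.** Put $k=\lfloor d/2\rfloor$ and $m=\lceil\log(32n/k)\rceil$. The hypotheses give $k+m\le d$ and $m\le9\log(n/d)$. Replacing $\ell$ by $\min\{\ell,m\}$, we may assume $\ell\le m$. We prove the bound
$$\epsilon=\frac{\delta\ell}{20000\,m}.$$

Let $\mathcal X_0=[k]\times\mathbb F_2^m$, and call the sets $\{i\}\times\mathbb F_2^m$ *rows*. Let $\Omega=[M]\times\{\pm1\}$, with $M$ chosen below. The source is uniform on $\mathcal X_0\times\Omega$. The class $\mathcal C(\Sigma)$ consists of the constant $1$ and the functions
$$1+\tfrac12\theta_i\chi(x),\qquad \theta\in\{\pm1\}^k,\quad \chi\text{ a nontrivial character of }\mathbb F_2^m .$$
Each of these is a target, and there are at most $2^{k+m}\le 2^d$ of them.

Fix a learner. For $g:\mathcal X_0\to[\frac14,\frac34]$, let $P_g:\mathcal X_0\to[0,1]$ be its expected prediction when $f=g$, averaged over $\Omega$. Put $R_g=P_g-g$, so that $|R_g|\le\frac34$.

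**A. A covariate that the learner cannot find.**

**Lemma 2.1.** For sufficiently large $M=O(n^3\epsilon^{-2}\log(4|\mathcal X_0|))$, there is a mean-zero function $h:\Omega\to\{\pm1\}$ with the following property. Take any $g$ as above and any $|\beta|\le\frac14$, and train the learner under $f=g+\beta h$. Then for all $x\in\mathcal X_0$ and $\tau=\pm1$, and a fresh uniform $\omega_0\in\Omega$,
$$\big|\,\mathbb E[p(x,\omega_0)\mid h(\omega_0)=\tau]-P_g(x)\big|\le\epsilon .$$

*Proof.* Let $D$ record the labels and the $\mathcal X_0$-coordinates of the sample, and let $\omega_1,\dots,\omega_n$ be its $\Omega$-coordinates. Let $F_{D,x}(\omega_0,\dots,\omega_n)\in[0,1]$ be the prediction at $(x,\omega_0)$, averaged over the learner's randomness.

For mean-zero $h$, the law of $D$ does not depend on $\beta$. Given $D$ and the signs $h(\omega_j)=\tau_j$, the $\omega_j$ are independent and uniform subject to those signs. So it suffices to find $h$ such that, for independent uniform $\omega_j$,
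$$\big|\,\mathbb E[F_{D,x}\mid h(\omega_j)=\tau_j,\ 0\le j\le n]-\mathbb E F_{D,x}\big|\le\epsilon$$
for each of the at most $(4|\mathcal X_0|)^{n+1}$ choices of $(D,x,\tau_0,\dots,\tau_n)$.

Take $h(i,e)=e\xi_i$ with $\xi$ uniform in $\{\pm1\}^M$. The conditional expectation is the average of $F_{D,x}$ at the points $(I_j,\tau_j\xi_{I_j})$, over independent uniform indices $I_j$. When the indices are distinct, the second coordinates are independent uniform signs. The mean over $\xi$ is therefore within $(n+1)^2/M\le\epsilon/2$ of $\mathbb EF_{D,x}$.

Changing one $\xi_i$ changes the conditional expectation by at most $(n+1)/M$. By McDiarmid's inequality, a deviation of $\epsilon/2$ has probability at most $2\exp(-\epsilon^2M/(2(n+1)^2))$. A union bound completes the proof. ∎

Call $\rho:\mathcal X_0\to[0,2^{\ell+1}]$ *admissible* if it has mean one. For admissible $\rho$, consider
$$\bar w=1+\tfrac\delta8(\rho-1),\qquad w=\bar w+\tfrac\delta2h,\qquad f=g+\beta h. \tag{1}$$
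Then $w$ is a target and obeys both norm bounds in (ii). By Lemma 2.1, the bias at $(f,w)$ satisfies
$$\big|\,\mathrm{bias}-\langle\bar w,R_g\rangle+\tfrac12\beta\delta\,\big|\le\epsilon. \tag{2}$$

**B. Competition forces an almost affine learner.** Fix a rule, and assume toward a contradiction:

> **(H)** The absolute bias is below $\epsilon$ at every pair of type (i) or (ii).

In particular, $|\langle c,R_g\rangle|\le\epsilon$ for all $c\in\mathcal C(\Sigma)$. Put $\kappa=24\epsilon/\delta<\frac14$.

**Lemma 2.2.** Under (H), for each admissible $\rho$, the map $g\mapsto\langle\rho,R_g\rangle$ is uniformly within $\kappa$ of an affine function.

*Proof.* Use the target in Eq. 1. Suppose the rule is exact at $(g+\beta h,w)$, where $|\beta|\le\frac14$. Then (H), Eq. 2 and $|\langle1,R_g\rangle|\le\epsilon$ give
$$|\langle\rho,R_g\rangle-4\beta|\le\kappa. \tag{3}$$
Since $|R_g|\le\frac34$, exactness is impossible when $|\beta|=\frac14$.

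Both $W_w$ and $w$ have mean one, so the rule's signed error is
$$\langle W_w-w,\,g-\tfrac12\rangle+\beta e,\qquad\text{where } e=\langle W_w-w,h\rangle .$$
If $e=0$, the rule would be exact at $g=\frac12$, $\beta=\frac14$. Hence $e\ne0$, and the error vanishes at
$$\beta(g)=-\langle W_w-w,g-\tfrac12\rangle/e .$$
This affine function is zero at $g=\frac12$ and never takes the values $\pm\frac14$. Its domain is convex, so $|\beta(g)|<\frac14$ everywhere. Thus Eq. 3 holds for every $g$ with $\beta=\beta(g)$. ∎

For $\phi:\mathcal X_0\to[-1,1]$, define the rescaled response
$$S(\phi)=4P_{1/2+\phi/4}-2=\phi+4R_{1/2+\phi/4}.$$
We need Lemma 2.2 for signed tests. Suppose $z$ is supported on a set $A\subseteq\mathcal X_0$ of measure $2^{-r}$, with $r\le\ell$ and $|z|\le2^{r+1}$. Write
$$z=(z_++2^{r+1}1_A)-(z_-+2^{r+1}1_A).$$
Each bracket has mean at least $2$ and is at most $2^{r+2}$, so it is a multiple of an admissible function. The two means sum to at most $6$. Therefore
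$$\phi\mapsto\langle z,S(\phi)\rangle\ \text{ is uniformly within }24\kappa\text{ of an affine function.} \tag{4}$$

**C. Proof of the lower bound.** For a subspace $V\le\mathbb F_2^m$, a *$V$-cell* is a set $\{i\}\times(x+V)$. A *random signal of level $j$* is drawn by choosing $V$ uniformly of codimension $j$ and giving each $V$-cell an independent uniform sign. Let $\bar\phi$ denote the row-wise mean of $\phi$.

For $1\le j\le m$ and a random signal $\phi$ of level $j$, define
$$b_j=\frac{\mathbb E\langle\phi-\bar\phi,\,S(\phi)\rangle}{1-2^{-j}} .$$
The denominator equals $\mathbb E\|\phi-\bar\phi\|_2^2$, so $b_j$ is the fraction of the centered signal that the learner recovers.

**Lemma 2.3.** Under (H), if $j\ge1$, $1\le r\le\ell$ and $j+r\le m$, then $|b_j-b_{j+r}|\le192\kappa$.

*Proof.* We couple the two levels. Choose $(V,H)$ uniformly among pairs of subspaces of codimensions $j$ and $r$ with $V+H=\mathbb F_2^m$. Then $V'=V\cap H$ is uniform of codimension $j+r$. Choose $a\in\mathbb F_2^m$ uniformly, and let $A=[k]\times(a+H)$.

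Let $\phi$ have independent uniform signs on the $V$-cells. Let $\phi'$ agree with $\phi$ on $A$ and have fresh signs on the $V'$-cells outside $A$. Each $V$-cell meets $A$ in exactly one $V'$-cell. So, given $(V,H,a)$, the function $\phi'$ has independent uniform signs on all $V'$-cells, and it is a signal of level $j+r$. Set
$$z=2^r(\phi-\bar\phi)1_A .$$

Condition on $\mathcal I=(V',A,\phi|_A)$. This determines $\bar\phi$, which is the row-wise mean of $\phi|_A$, and hence determines $z$. Given $\mathcal I$, the space $V/V'$ is a uniform complement of $H/V'$, that is, the graph of a uniform linear map into $H/V'$. For a point outside $A$, the $V$-cell through it therefore meets $A$ in a uniform $V'$-cell of the same row. It follows that
$$\mathbb E[\phi\mid\mathcal I]=\phi1_A+\bar\phi1_{A^c},\qquad \mathbb E[\phi'\mid\mathcal I]=\phi1_A .$$
Thus every affine function $\Lambda$ determined by $\mathcal I$ satisfies
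$$\mathbb E\big[\Lambda(\phi)-\Lambda(\phi')-\Lambda(\bar\phi1_{A^c})+\Lambda(0)\big]=0.$$
By Eq. 4,
$$\big|\,\mathbb E\langle z,\ S(\phi)-S(\phi')-S(\bar\phi1_{A^c})+S(0)\rangle\big|\le96\kappa. \tag{5}$$

We evaluate the four terms. The cells in a row are exchangeable, so $\mathbb E[z\mid A,\bar\phi]=0$ and the last two terms vanish. Averaging over $a$ gives $\mathbb E[z\mid V,\phi]=\phi-\bar\phi$, so the first term is $(1-2^{-j})b_j$.

For the second term, condition on $(V',\phi')$. Then $a$ is uniform, and $H^\perp$ is an independent uniform $r$-dimensional subspace of $(V')^\perp$. Averaging $z$ over $a$ gives $\phi'-\Pi_H\phi'$, where $\Pi_H$ averages over $H$-cells.

In each row, $\phi'$ is a combination of characters in $(V')^\perp$, and $\Pi_H$ keeps exactly those in $H^\perp$. A nontrivial one is kept with probability $(2^r-1)/(2^{j+r}-1)$. Hence
$$\mathbb E[z\mid V',\phi']=\frac{1-2^{-j}}{1-2^{-j-r}}\,(\phi'-\overline{\phi'}),$$
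and $\mathbb E\langle z,S(\phi')\rangle=(1-2^{-j})b_{j+r}$. Eq. 5 now gives the lemma. ∎

*Proof of Theorem 1.3.* Assume (H). At level $1$, we have $\phi-\bar\phi=\theta_i\chi(x)$ for some $\theta\in\{0,\pm1\}^k$ and some nontrivial $\chi$. This is an average of differences of two members of $\mathcal C(\Sigma)$. Hence $|\langle\phi-\bar\phi,S(\phi)-\phi\rangle|\le8\epsilon$, and
$$b_1\ge1-16\epsilon\ge\tfrac34 .$$

At level $m$, the values of $\phi$ are independent. Given the sample, the conditional mean of $\phi$ vanishes at unsampled points of $\mathcal X_0$. So the conditional mean of $\phi-\bar\phi$ has $L_1$ norm at most $2n/(k2^m)\le\frac1{16}$. Since $|4p-2|\le2$, we get $b_m\le\frac14$.

We can pass from level $1$ to level $m$ in at most $2m/\ell$ steps of Lemma 2.3. Therefore
$$\tfrac12\le b_1-b_m\le\frac{384\,\kappa m}{\ell}=\frac{9216}{20000},$$
a contradiction. This proves the first claim.

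For the second, suppose the rule returns members of $\mathcal C(\Sigma)$, and that the absolute bias is below $\delta/200$ in case (i). In Eq. 1, take $\rho$ to be a nonconstant member of $\mathcal C(\Sigma)$. Then $\bar w$ takes the values $1\pm\delta/16$, so $|W_w-\bar w|\ge\delta/16$ everywhere. Choose
$$g=\tfrac12+\frac{\delta\,\mathrm{sign}(W_w-\bar w)}{64\,\|W_w-\bar w\|_1},\qquad\beta=\tfrac1{32}.$$
The rule's signed error is $\delta/64-\beta\delta/2=0$. Since $\bar w$ is a mixture of two well-specified targets, $|\langle\bar w,R_g\rangle|\le\delta/200$. Eq. 2 gives $|\mathrm{bias}|\ge\delta/64-\delta/200-\epsilon\ge\delta/200$. ∎

**D. Beyond finite classes: logistic regression.** The proof of the first claim used $\Sigma$ only to control $\langle1,R_g\rangle$ and to show that $b_1\ge\frac34$. Ordinary logistic scores suffice for both.

**Corollary 2.4.** Fix an integer $r\ge1$, and let $n$ be large enough in terms of $r$. There is a source on $O_r(n^{1/r})$ binary covariates with the following property. For every rule and learner, some pair $(f,w)$ with $w\le2$ has $|\mathrm{bias}|=\Omega(1/\log n)$, and either the rule is exact there or $w$ is the odds ratio of a logistic score with intercept.

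*Proof.* Take $k=\delta=\ell=1$ and $m=\lceil\log(32n)\rceil$. Split the $m$ coordinates into $r$ nearly equal blocks. The covariates are the nontrivial characters of each block, together with $O(\log n)$ bits encoding $\Omega$.

A nontrivial character $\chi$ is a product of $r'\le r$ independent covariates $\chi_i$. For $\theta\in\{\pm1\}^{r'}$, let $c_\theta=\prod_i(1+\theta_i\chi_i/(2r))$. This function has mean one, is at most $2$, and has logarithm affine in the covariates. Also
$$\chi=(2r)^{r'}\,\mathbb E_\theta[\theta_1\cdots\theta_{r'}\,c_\theta].$$
Assume (H), with type (i) consisting of the constant $1$ and the targets $c_\theta$. Then $b_1\ge1-8(2r)^r\epsilon\ge\frac34$ for large $n$. The rest of the proof is unchanged. ∎

## 3. Algorithms that Approach the Limit

The lower bound suggests that a learner should give up signal gradually as its complexity grows. Both algorithms do so by averaging fits over $J$ scales. We apply the same procedure to the outcome $f$ and to the scaled odds ratio, which in this section we denote by $g=w/B\in[0,1]$.

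**A common reduction.** Put $\zeta=\alpha/(3B^2)$. It suffices to produce $[0,1]$-valued functions $p$ (from the labeled sample) and $v$ (from $g$) such that, for all $c\in\mathcal C(\Sigma)$,
$$|\langle c/B,f-p\rangle|\le\zeta,\qquad|\langle1,g-v\rangle|\le\zeta,\qquad\|g-v\|_2\le\Delta_2/B+\zeta, \tag{6}$$
$$|\langle v,f\rangle-\langle g,p\rangle|\le E(w)/B+\zeta. \tag{7}$$
Indeed, $W_w=v/\langle1,v\rangle$ then satisfies $\|W_w-Bv\|_\infty\le2B^2\zeta$, and all three conditions of Definition 1.2 follow.

**A. Ladders of multi-calibrated fits.** Let $N\ge2$ be an integer, $\gamma=1/N$, and $G=\{0,\gamma,\dots,1\}$. Let $\mathcal F_0$ consist of the functions $c/B$, for $c\in\mathcal C(\Sigma)$, rounded to $G$.

A *level-$j$ test* for a $G$-valued function $u$ is a function
$$\tau(x)=\psi\big(u(x),b_1(x),b_2(x),b_3(x)\big),\qquad\psi:G^4\to\{\pm1\},\quad b_1,b_2,b_3\in\mathcal F_{j-1}.$$
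Let $\mathcal F_j$ consist of $\mathcal F_{j-1}$ and all functions reachable from $0$ by at most $N^2$ updates $u\leftarrow\mathrm{clip}(u+\gamma\tau)$, where $\tau$ is a level-$j$ test for the current $u$.

A *ladder* for $f$ is a sequence $u_j\in\mathcal F_j$, $1\le j\le K$, such that $|\langle\tau,f-u_j\rangle|\le3\gamma$ for every level-$j$ test $\tau$ for $u_j$. By convexity, the same bound then holds when $\psi$ takes values in $[-1,1]$. Each level is built by a boosting procedure of the kind introduced in (2).

> **Algorithm 1** (Ladder)
>
> **Given:** estimates of the correlations $\langle\tau,f-u\rangle$, accurate to within $\gamma$.
>
> **Returns:** a ladder $u_1,\dots,u_K$ for $f$.
>
> **For** $j=1,\dots,K$: start from $u=0$. While some level-$j$ test $\tau$ has estimated correlation at least $2\gamma$, set $u\leftarrow\mathrm{clip}(u+\gamma\tau)$. Then set $u_j=u$.

**Lemma 3.1.** Algorithm 1 returns a ladder. With probability $1-\alpha$, its estimates can be obtained from $dN^{O(K)}\log(2/\alpha)$ labeled source samples.

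*Proof.* Each update has true correlation at least $\gamma$, so it decreases $\|f-u\|_2^2$ by at least $\gamma^2$. There are thus at most $N^2$ updates per level. Tests are closed under negation, so at termination all correlations are at most $3\gamma$ in absolute value.

Counting update sequences gives $\log|\mathcal F_j|\le N^{O(1)}(1+\log|\mathcal F_{j-1}|)$. The number of relevant pairs $(u,\tau)$ therefore has logarithm at most $dN^{O(K)}$. Hoeffding's inequality and a union bound finish the proof. ∎

The rule builds a ladder for $g$ from exact expectations. Since $\langle\tau,g\rangle=\mathbb E_{U_t}[\tau]/B$, unlabeled source and target samples would serve as well. The next lemma holds for any two ladders.

**Lemma 3.2.** Let $K=J+2\le N$, and let $(u_j)$ and $(v_j)$ be ladders for $f$ and $g$. Then
$$\sum_{j=2}^{K-1}\big|\langle v_j,f\rangle-\langle g,u_j\rangle\big|=O\Big(\frac{\Delta_1}{B}\ln\Big(1+\frac B{\Delta_1}\Big)+J\sqrt\gamma\Big).$$

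*Proof.* Put $q=\Delta_1/B+K\gamma\le2$ and $L=\ln(1+1/q)\ge\ln\frac32$. Choose $c\in\mathcal F_0$ with $\|g-c\|_1\le q$. For $j\le0$, set $u_j=0$ and $v_j=c$. Write $\partial u_j=u_j-u_{j-1}$, and similarly for other sequences. Expectations are over $U_s$.

The ladder property at levels $j-1$ and $j$ gives the following for $j\ge2$.

> **(★)** If $\varphi$ is a $[-1,1]$-valued function of $u_{j-1}$ and two members of $\mathcal F_{j-2}$, then $|\langle\varphi,\partial u_j\rangle|\le6\gamma$. The same holds with $v$ in place of $u$.

Whenever we invoke (★) at $j=1$ below, the test is identically zero.

*Step 1: reduction to increments.* For $2\le j\le K-1$, the ladder property and then (★) give
$$\begin{aligned}\langle v_j,f\rangle-\langle g,u_j\rangle&=\langle v_j,u_{j+1}\rangle-\langle v_{j+1},u_j\rangle+O(\gamma)\\&=\langle v_j,\partial u_{j+1}\rangle-\langle\partial v_{j+1},u_j\rangle+O(\gamma)\\&=\langle\partial v_j,\partial u_{j+1}\rangle-\langle\partial v_{j+1},\partial u_j\rangle+O(\gamma).\end{aligned}$$
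The sum in the lemma is thus at most $Q+O(J\gamma)$, where
$$Q=\sum_{1\le i,j\le K,\ |i-j|\le1}\mathbb E\,|\partial v_i|\,|\partial u_j| .$$
Let $a_j=|v_j-c|+q\le3$ and $\hat a_j=\max\{a_j,a_{j-1}\}$. The test $\mathrm{sign}(v_j-c)$ shows that $\mathbb E|v_j-c|\le q+3\gamma\le2q$. Hence $\mathbb Ea_j\le3q$.

*Step 2: increments of the weights.* Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=1/(|x|+q)$. Then $|\Phi'|\le L$ on $[-1,1]$. By Taylor's theorem,
$$\Phi(v_i-c)-\Phi(v_{i-1}-c)\ \ge\ \Phi'(v_{i-1}-c)\,\partial v_i+\frac{(\partial v_i)^2}{2\hat a_i}.$$
Sum over $i$, take expectations, and apply (★) to the linear terms. This gives
$$\sum_{i=1}^K\mathbb E\,\frac{(\partial v_i)^2}{\hat a_i}\le2\,\mathbb E\,\Phi(v_K-c)+12K\gamma L\le16qL. \tag{8}$$

*Step 3: increments of the predictor.* Let $T=\sum_{j=1}^K\mathbb E\,a_{j-2}(\partial u_j)^2$. By (★), $\mathbb E\,a_{j-2}u_{j-1}\partial u_j=O(\gamma)$. Expanding the square and summing by parts,
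$$\begin{aligned}T&=\sum_{j=1}^K\mathbb E\,a_{j-2}(u_j^2-u_{j-1}^2)+O(q)\\&=\mathbb E\,a_{K-2}u_K^2-\sum_{i=1}^{K-2}\mathbb E\,(\partial a_i)\,u_{i+1}^2+O(q).\end{aligned}$$
Convexity gives $\partial a_i\ge\mathrm{sign}(v_{i-1}-c)\,\partial v_i$, so (★) yields $\mathbb E\,(\partial a_i)u_{i-2}^2\ge-6\gamma$. Also $|\partial a_i|\le|\partial v_i|$, and
$$|u_{i+1}^2-u_{i-2}^2|\le2\big(|\partial u_{i-1}|+|\partial u_i|+|\partial u_{i+1}|\big).$$
Together these show that $T\le2Q+O(q)$.

*Step 4: combining the bounds.* For every pair $(i,j)$ in the definition of $Q$,
$$\hat a_i\le a_{j-2}+\sum_{1\le l\le K,\ |l-j|\le1}|\partial v_l| .$$
Since $(\partial u_j)^2\le|\partial u_j|$, the sum of $\mathbb E\,\hat a_i(\partial u_j)^2$ over these pairs is at most $3(T+Q)$. Cauchy–Schwarz and Eq. 8 give
$$Q^2\le 48qL\cdot3(T+Q)=O\big(qL\,(q+Q)\big).$$
Hence $Q=O(qL)$. Finally, $x\ln(1+1/x)$ is concave and vanishes at zero, so it is subadditive. Therefore $qL\le(\Delta_1/B)\ln(1+B/\Delta_1)+K\sqrt\gamma$. ∎

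*Proof of Theorem 1.4(a).* Since $\Delta_1\ln(1+B/\Delta_1)\le B$, it suffices to treat $J=O(1/\zeta)$. Beyond that point, the misspecification term is absorbed into $\zeta$ in Eq. 7.

Take $N=\lceil C'/\zeta^2\rceil$ for a large constant $C'$, and $K=J+2$. Let $p$ and $v$ be the averages of $u_j$ and $v_j$ over $2\le j\le K-1$. Lemma 3.1 gives the sample bound, and Lemma 3.2 gives Eq. 7.

The first two parts of Eq. 6 follow from the ladder property. For the third, the test $v_j-c$ gives $\|g-v_j\|_2^2\le\|g-c\|_2^2+6\gamma$ for every $c\in\mathcal F_0$. The only random event is that $(u_j)$ is a ladder, and this does not depend on the target. ∎

**B. Ridge regression in a general norm.** Each level of a ladder multiplies the sample bound by a power of $B/\alpha$. For $L_2$ misspecification, a constant factor per level suffices.

Let $\|\cdot\|_{\mathcal K}$ be any norm on a subspace of $\mathbb R^{\mathcal X}$. Minimizing over that subspace, define
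$$V_f(\lambda)=\min_u\ \|f-u\|_2^2+\lambda\|u\|_{\mathcal K}^2 .$$
Let $\lambda_j=2^{1-j}\lambda_1$, and let $u_j$ and $v_j$ be the minimizers for $f$ and $g$ at $\lambda_j$. For a Hilbert norm, $\langle v_j,f\rangle=\langle g,u_j\rangle$, which is the known identity for ridge regression. For other norms, the defects are summable along the path.

**Lemma 3.3.** $\displaystyle\sum_{j\ge1}|\langle v_j,f\rangle-\langle g,u_j\rangle|\le4\sqrt{V_f(\lambda_1)V_g(\lambda_1)}$.

*Proof.* Perturb $u_j$ by a small multiple of any $z$ in the subspace. Optimality and the triangle inequality give
$$|\langle z,f-u_j\rangle|\le\lambda_j\|u_j\|_{\mathcal K}\|z\|_{\mathcal K}, \tag{9}$$
and likewise for $g$. Hence
$$|\langle v_j,f\rangle-\langle g,u_j\rangle|=|\langle v_j,f-u_j\rangle-\langle u_j,g-v_j\rangle|\le2\lambda_j\|u_j\|_{\mathcal K}\|v_j\|_{\mathcal K}.$$
Using $u_j$ as a candidate at $\lambda_{j+1}$ shows that $\frac12\lambda_j\|u_j\|_{\mathcal K}^2\le V_f(\lambda_j)-V_f(\lambda_{j+1})$. So $\sum_j\lambda_j\|u_j\|_{\mathcal K}^2\le2V_f(\lambda_1)$, and the same holds for $g$. Cauchy–Schwarz completes the proof. ∎

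**Choice of norm.** We need a norm whose fits are learnable and nearly $[0,1]$-valued. Fix $\eta\in(0,1]$, and put $\theta=1/(1+\eta)$ and $\lambda_1=\eta^2$. Let $\mathcal A=\{\pm1\}\cup\{\pm c/B:c\in\mathcal C(\Sigma)\}$, and define
$$\mathcal K_0=\mathrm{conv}\,\mathcal A,\qquad\mathcal K_{i+1}=\mathrm{conv}\big(\mathcal A\cup\{\pm\theta u_+:u\in\mathcal K_i\}\big).$$
These sets increase, and they consist of ReLU networks over $\mathcal A$. Let $\mathcal K$ be the closure of their union, and let $\|\cdot\|_{\mathcal K}$ be the norm on its span with unit ball $\mathcal K$. Then
$$\|u\|_\infty\le\|u\|_{\mathcal K},\qquad\|u_+\|_{\mathcal K}\le(1+\eta)\|u\|_{\mathcal K}.$$
Comparison with the zero function gives $\sqrt{\lambda_j}\,\|u_j\|_{\mathcal K}\le1$, and likewise for $v_j$.

**Lemma 3.4.** The Rademacher complexity of $\mathcal K$ on any $n$ points is $O(\eta^{-1}\sqrt{d/n})$. Moreover, $\|u_j-\mathrm{clip}\,u_j\|_2^2\le27\eta$, and likewise for $v_j$.

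*Proof.* Let $r_i=\mathbb E\sup_{u\in\mathcal K_i}\frac1n\sum_l\xi_lu(x_l)$, with independent uniform signs $\xi_l$. The finite-class bound gives $r_0=O(\sqrt{d/n})$.

The supremum over $\mathcal K_{i+1}$ is the maximum of three suprema: over $\mathcal A$, over the functions $\theta u_+$, and over their negatives. By contraction, their expectations are at most $r_0$, $\theta r_i$ and $\theta r_i$. By the Efron–Stein inequality, each has variance at most $1/n$. Thus
$$r_{i+1}\le\max\{r_0,\theta r_i\}+\sqrt{3/n}.$$
By induction, $r_i\le r_0+\sqrt{3/n}/(1-\theta)$, which proves the first claim.

For the second, write $u=u_j$ and $\lambda=\lambda_j$. Since $f\ge0$, replacing $u$ by $u_+$ lowers the squared error by at least $\|u_-\|_2^2$. It raises the penalty by at most $(1+\eta)^2-1\le3\eta$. Optimality gives $\|u_-\|_2^2\le3\eta$.

Similarly, $u'=\min\{u,1\}=1-(1-u)_+$ has norm at most $3+(1+\eta)\|u\|_{\mathcal K}$. So $\sqrt\lambda\|u'\|_{\mathcal K}\le\sqrt\lambda\|u\|_{\mathcal K}+4\eta$, and the penalty rises by at most $24\eta$. Since $f\le1$, optimality gives $\|(u-1)_+\|_2^2\le24\eta$. ∎

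*Proof of Theorem 1.4(b).* Take $\eta=\zeta^2/C'$ for a large constant $C'$. The learner computes
$$\hat u_j\in\mathop{\arg\min}_{\|u\|_{\mathcal K}\le\lambda_j^{-1/2}}\ \frac1n\sum_{l=1}^n\big(u(X_l)-Y_l\big)^2+\lambda_j\|u\|_{\mathcal K}^2 .$$
We set
$$p=\frac1J\sum_{j=1}^J\mathrm{clip}\,\hat u_j,\qquad v=\frac1J\sum_{j=1}^J\mathrm{clip}\,v_j .$$

By strong convexity, $\|\hat u_j-u_j\|_2^2$ is at most the excess population objective of $\hat u_j$. The loss is $4\lambda_j^{-1/2}$-Lipschitz on the constraint set, which contains $u_j$. Symmetrization, contraction and Lemma 3.4 therefore give
$$\mathbb E\|\hat u_j-u_j\|_2^2=O\big(2^J\eta^{-3}\sqrt{d/n}\big).$$
This is at most $\eta^2$ for the stated $n$. By convexity and Markov's inequality, with probability at least $1-\eta\geq1-\alpha$, the predictor $p$ is within $\sqrt\eta$ of $\frac1J\sum_j\mathrm{clip}\,u_j$ in $L_2$. This event does not depend on the target.

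On this event, Lemma 3.4 shows that $p$ and $v$ are within $O(\sqrt\eta)$ of the unclipped averages of the $u_j$ and $v_j$. It remains to check Eqs. 6 and 7 for those averages, with $O(\eta)$ in place of $\zeta$.

Eq. 9 bounds the first two quantities in Eq. 6 by $\eta$. Using the closest $c/B$ and the constant $\frac12$ as candidates gives
$$V_g(\lambda_1)\le(\Delta_2/B)^2+\eta^2,\qquad V_f(\lambda_1)\le\tfrac14(1+\eta^2).$$
The first of these yields $\|g-v_j\|_2\le\Delta_2/B+\eta$, which is the third part of Eq. 6. Lemma 3.3 bounds the difference in Eq. 7 by $2\Delta_2/(BJ)+O(\eta)$. ∎

## References

1. MP Kim, C Kern, S Goldwasser, F Kreuter, O Reingold, Universal adaptability: Target-independent inference that competes with propensity scoring. *Proc. Natl. Acad. Sci. U.S.A.* **119** (2022), with Supplementary Information.
2. Ú Hébert-Johnson, MP Kim, O Reingold, G Rothblum, Multicalibration: Calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning* (2018).
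3. C Kern, MP Kim, A Zhou, Multi-accurate CATE is robust to unknown covariate shifts. *Trans. Mach. Learn. Res.* (2024).
4. H Ye, H Li, Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364 (2026).
5. J Robins, M Sued, Q Lei-Gomez, A Rotnitzky, Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Stat. Sci.* **22** (2007).
6. P Kline, Oaxaca-Blinder as a reweighting estimator. *Am. Econ. Rev.* **101** (2011).
7. N Kallus, Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* **21** (2020).
8. D Bruns-Smith, O Dukes, A Feller, EL Ogburn, Augmented balancing weights as linear regression. arXiv:2304.14545 (2023).
9. NJ Kalton, NT Peck, Twisted sums of sequence spaces and the three space problem. *Trans. Am. Math. Soc.* **255** (1979).
10. B Jawerth, R Rochberg, G Weiss, Commutator and other second order estimates in real interpolation theory. *Ark. Mat.* **24** (1986).
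11. N Alon, E Fischer, M Krivelevich, M Szegedy, Efficient testing of large graphs. *Combinatorica* **20** (2000).
12. C Dwork, P Tankala, Supersimulators. arXiv preprint (2025).
13. AM Garsia, *Martingale Inequalities* (Benjamin, 1973).
14. P Gopalan, O Reingold, V Sharan, U Wieder, Multicalibrated partitions for importance weights. arXiv:2103.05853 (2021).
15. T Kanamori, S Hido, M Sugiyama, A least-squares approach to direct importance estimation. *J. Mach. Learn. Res.* **10** (2009).
16. N Golowich, A Rakhlin, O Shamir, Size-independent sample complexity of neural networks. *Conference on Learning Theory* (2018).
17. S Boucheron, G Lugosi, P Massart, *Concentration Inequalities* (Oxford University Press, 2013).
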